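# The Batch Complexity of Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many batches are needed for $\sqrt K$ regret in linear Markov decision processes (MDPs). For dimension $d$, horizon $H$ and $K$ episodes, we give a polynomial-time algorithm that uses $O(H/\log_d K+\log\log K)$ batches, whose lengths are fixed in advance. Its regret is $\widetilde O(dH^{7/2}\sqrt K)$ plus a term of lower order in $K$. The batch count matches the lower bound of Qiao and Wang (2023) and answers a question raised by them and by Zhang et al. (2022). The same algorithm closes the remaining gap in the batch complexity of tabular MDPs. The main tool is an experimental design, computed from offline data, that measures coverage by first moments. Its errors do not compound across layers.

## 1 Introduction

Online reinforcement learning (RL) algorithms usually revise their policy after every episode. This is often impossible in practice. Patients in a trial are treated in cohorts, and a new recommendation policy is reviewed before release. In such applications the learner commits to a batch of episodes and sees the data only when the batch ends.

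For bandits, $\Theta(\log\log K)$ batches are necessary and sufficient for $\sqrt K$ regret (Perchet et al., 2016; Gao et al., 2019). RL has a second need for adaptivity, because the learner must discover how to reach a state before it can explore from there. For tabular MDPs with $A$ actions, Zhang et al. (2022) showed that $O(H+\log\log K)$ batches suffice and that $\Omega(H/\log_AK+\log\log K)$ are necessary. They asked for an extension to linear MDPs. Qiao and Wang (2023) proved the analogous lower bound in that model and left the upper bound open.

The tabular method learns every non-negligible transition probability up to a factor close to one. This cannot be done in an unbounded state space, which leads to the question:

> *How many batches does $\sqrt K$ regret require under linear function approximation?*

We answer this question up to constant factors. Our contributions are as follows.

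1. We give an algorithm with $O(H/\log_dK+\log\log K)$ batches whose leading regret term is optimal in $d$ and $K$ up to logarithms (Theorem 1). It runs in polynomial time and needs no reachability assumption.
2. We show that the batch complexity of $\mathrm{poly}(d,H,\log K)\sqrt K$ regret is $\Theta(H/\log_dK+\log\log_dK)$ whenever that regret target is nontrivial (Corollary 3). Choosing batch lengths adaptively does not change this order.
3. For tabular MDPs, we reduce the term $H$ in the best known batch count to $H/\log_AK$. This matches the lower bound, at the price of larger polynomial factors in the regret.

### 1.1 Related Work

The closest results are those of Zhang et al. (2022) and Qiao and Wang (2023). For linear MDPs, Wang et al. (2021) obtain $\sqrt K$ regret with a number of batches of order $\sqrt K$. Rare-switching algorithms change their policy $O(dH\log K)$ times, but they inspect every episode to decide when to do so (Gao et al., 2021; Wang et al., 2021). Appendix A discusses further work and the origins of our tools.

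## 2 Preliminaries

### 2.1 Linear MDPs

**Episodes.** The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and every episode starts in a fixed state $s_1$. At layer $h\in[H]$ the learner is at a pair $x_h=(s_h,a_h)$. It receives a reward in $[0,1]$ with mean $r_h(x_h)$ and moves to $s_{h+1}\sim P_h(\cdot\mid x_h)$. We write $P_hV(x)=\mathbb E[V(s_{h+1})\mid x_h=x]$.

Policies may be randomized and may depend on the current episode's history. Let $J(\pi)$ be the expected total reward of $\pi$, and let $J^\star,V^\star_h,Q^\star_h$ be the optimal values. The regret is
$$\mathsf{Reg}=\sum_{k=1}^K\big(J^\star-J(\pi_k)\big).$$

**Assumption 1 (Linear MDP; Jin et al., 2020).** A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ is known. For every $h$ and every $V:\mathcal S\to[0,1]$, each of $r_h$ and $P_hV$ has the form $\langle\phi,w\rangle$ with $\|w\|_2\le\sqrt d$.

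Tabular MDPs satisfy this with $d=|\mathcal S||\mathcal A|$. Throughout, $A=\min\{d,|\mathcal A|\}\ge2$ and $a\wedge b=\min\{a,b\}$. The symbol $\lesssim$ hides universal constants.

### 2.2 Learning in Batches

**Definition 1 (Batched algorithm).** An $M$-batch algorithm splits the $K$ episodes into at most $M$ consecutive batches. The length of a batch and the policies of all its episodes are chosen before the batch starts.

**Definition 2 (Menu).** A menu $\mathcal B$ assigns a nonempty set $\mathcal B_h(s)\subseteq\mathcal A$ to every layer and state. The class $\Pi(\mathcal B)$ consists of all policies that use only these actions.

**Remark.** Following one policy of $\Pi(\mathcal B)$ up to some layer and another afterwards gives a policy of $\Pi(\mathcal B)$. Our analysis relies on this, which is why we eliminate actions instead of whole policies.

## 3 Batch-Optimal Online RL

### 3.1 Upper Bound

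Algorithm 1 runs two warm-ups and then $m$ refinement batches. A warm-up learns to reach all layers, advancing $L$ layers per batch. A refinement batch explores all layers at once, within the current menu, and then shrinks the menu. We first describe the components.

**Parameters.** Let $c_0,c_1,c_2$ be sufficiently large universal constants, and let $\delta$ be the failure probability. Set
$$\ell=c_0\log(K/\delta),\qquad\lambda=K^{-3},\qquad\beta=c_2H\sqrt{d\ell},$$
$$L=\max\{1,\lfloor\tfrac1{90}\log_{2A}K\rfloor\},\qquad C=8d\ell(2A)^L,$$
$$N_1=\lceil K^{4/9}\rceil,\qquad N_2=\lceil(320Hd^4\ell^2\sqrt K)^{4/3}\rceil,\qquad n_r=\lceil c_1C^2H^3d^9\ell^6N_r\rceil,$$
$$T_i=K^{1-2^{-i-1}},\qquad t_i=\big\lceil\sqrt{T_i/(dH)}\,\big\rceil.$$
We assume $K\ge dH\ell$, since otherwise every algorithm has regret at most $dH^2\ell$.

A *grid* vector or matrix has entries in $K^{-8}\mathbb Z\cap[-K^8,K^8]$. To *round up* a symmetric matrix $X$, round its entries and add $dK^{-8}I$. The result lies between $X$ and $X+2K^{-7}I$.

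**Weighted regression.** For $\tau\in(0,1]$ and $z\ge0$, define
$$\omega_\tau(z)=\min\{1/\tau,\,1/z,\,1/z^2\},\qquad\rho_\tau(z)=z^2\omega_\tau(z)=\min\{z^2/\tau,\,z,\,1\}.$$
Then $\omega_\tau$ is nonincreasing, $\rho_\tau$ is nondecreasing, and
$$z\,\omega_\tau(z)\le1,\qquad\rho_\tau(z)\le1\wedge z\le\tau+\rho_\tau(z).\tag{1}$$

A *planning sample* for layer $j$ is a list of $n$ transitions $(x^i,s^i)$ from that layer. Write $\phi^i=\phi(x^i)$ and set
$$F_0=\lambda I,\qquad\omega^i=\omega_{1/K}\big(\|\phi^i\|_{F_{i-1}^{-1}}\big),\qquad F_i=F_{i-1}+\omega^i\phi^i\phi^{i\top}.$$
For $V:\mathcal S\to[0,1]$, let $\hat w_j(V)$ be $F_n^{-1}\sum_i\omega^i\phi^iV(s^i)$ rounded to the grid. Before rounding, its norm is at most $K^5$.

**Offline planning.** The algorithm maintains sets $\mathcal K_j\subseteq\mathcal S\times\mathcal A$ of known pairs. Let $\chi_j$ indicate that $x_i\in\mathcal K_i$ for all $i\le j$, with $\chi_0=1$. For a target layer $h$ and a function $g:\mathcal S\times\mathcal A\to[0,1]$, put
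$$J_g(\pi)=\mathbb E_\pi[\chi_{h-1}g(x_h)].$$
Given a menu $\mathcal B'$, the routine $\mathsf{Optimize}(g)$ sets $Q_h=g$ and computes, backwards in $j$,
$$\pi_j(s)=\arg\max_{a\in\mathcal B'_j(s)}Q_j(s,a),\qquad V_j(s)=Q_j(s,\pi_j(s)),$$
$$Q_{j-1}=\mathbf 1_{\mathcal K_{j-1}}\cdot\mathrm{clip}_{[0,1]}\langle\phi,\hat w_{j-1}(V_j)\rangle.$$
Ties are broken in a fixed order. The routine returns $\pi$, continued arbitrarily within $\mathcal B'$ after layer $h$. The routine $\mathsf{Evaluate}(g,\pi)$ runs the same recursion with $\pi$ given and returns $V_1(s_1)$.

**Design.** For $\Lambda\succ0$, define
$$S_\Lambda=\omega_\tau(\|\phi\|_{\Lambda^{-1}})\,\Lambda^{-1/2}\phi\phi^\top\Lambda^{-1/2},\qquad g_\Lambda=\operatorname{tr}S_\Lambda=\rho_\tau(\|\phi\|_{\Lambda^{-1}}).$$
A *part* of $S_\Lambda$ is the positive or negative part of one of its entries. Every part lies between $0$ and $g_\Lambda$.

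The routine $\mathsf{Design}(h,\mathcal B',\Lambda_0,N,\tau)$ uses the latest planning samples. For $t=0,\dots,N-1$ it does the following.

1. Compute $\pi^t=\mathsf{Optimize}(g_{\Lambda_t})$.
2. Estimate $\mathbb E_{\pi^t}[\chi_{h-1}S_{\Lambda_t}(x_h)]$ by applying $\mathsf{Evaluate}$ to every part. Let $\hat S_t$ be the Frobenius projection of this estimate onto $\{S\succeq0:\operatorname{tr}S\le1\}$.
3. Obtain $\Lambda_{t+1}$ by rounding up $\Lambda_t+\Lambda_t^{1/2}\hat S_t\Lambda_t^{1/2}$.

It returns $(p,\Lambda_N)$, where the policy $p$ draws one of $\pi^0,\dots,\pi^{N-1}$ uniformly at the start of each episode. The routine plays no episodes.

**Elimination.** The routine $\mathsf{Eliminate}(\mathcal B)$ takes a separate *evaluation sample* for each layer $h$. Let $G_h=\ell I+\sum\phi(x_h)\phi(x_h)^\top$, summed over that sample, and let $b_h=\beta\|\phi\|_{G_h^{-1}}$.

Start from $V^\pm_{H+1}=0$. Let $w_h^\pm$ be the ridge estimate, with regularizer $\ell$, for the observed reward plus $V_{h+1}^\pm(s_{h+1})$. Set
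$$Q_h^\pm=\mathrm{clip}_{[0,H]}\big(\langle\phi,w_h^\pm\rangle\pm b_h\big),\qquad V_h^\pm(s)=\max_{a\in\mathcal B_h(s)}Q_h^\pm(s,a).$$
The new menu keeps the actions $a\in\mathcal B_h(s)$ with $Q_h^+(s,a)\ge V_h^-(s)$.

**Crossing several layers.** Every set $\mathcal B_h(s)$ contains a subset of at most $A$ actions whose features express all features of $\mathcal B_h(s)$ with coefficients in $[-2,2]$. Such a spanner can be found in polynomial time (Awerbuch and Kleinberg, 2004). Let $\nu$ be the policy that plays uniformly on it.

The layers $0,L,2L,\dots$ below $H$ are *checkpoints*. A warm-up builds a policy $p_h$ for each positive checkpoint $h$. If $h$ is the last checkpoint strictly below $j$, then $q_j$ follows $p_h$ through layer $h$ and $\nu$ afterwards. For $h=0$ this means $q_j=\nu$.

---

**Algorithm 1: Batched RL in linear MDPs**

1. Let $\mathcal B$ be the menu of all actions.
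2. For $r=1,2$, run a warm-up:
   - Reset every $\mathcal K_j$ to $\mathcal S\times\mathcal A$, and define $\nu$ from $\mathcal B$.
   - For each positive checkpoint $h$, in increasing order:
     - **Batch:** for each $j<h$, collect a planning sample from $n_r$ episodes of $q_j$.
     - Set $(p_h,\Lambda)\leftarrow\mathsf{Design}(h,\mathcal B,\lambda I,N_r,1/N_r)$ and $\mathcal K_h\leftarrow\{x:\|\phi(x)\|_{\Lambda^{-1}}\le1\}$.
   - **Batch:** for each $j\le H$, collect a planning sample and an evaluation sample, each from $n_r$ episodes of $q_j$.
   - Set $\mathcal B\leftarrow\mathsf{Eliminate}(\mathcal B)$.
3. Freeze the sets $\mathcal K_j$ and the policies $q_j$ of the second warm-up. Obtain $\Lambda^0_j$ by rounding up the latest $G_j$.
4. For $i=1,\dots,m$, run a refinement:
   - For each $j\le H$, set $(\tilde p_j,\tilde\Lambda_j)\leftarrow\mathsf{Design}(j,\mathcal B,\Lambda_j^0,dt_i,1/t_i)$.
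   - **Batch:** for each $j\le H$, collect a planning sample from $n_2$ episodes of $q_j$. Also collect an evaluation sample from $n_2$ episodes of $q_j$ and $dt_i^2$ episodes of $\tilde p_j$.
   - Set $\mathcal B\leftarrow\mathsf{Eliminate}(\mathcal B)$.
5. **Batch:** play any policy of $\Pi(\mathcal B)$ in the remaining episodes.

---

Different samples use different episodes, and the algorithm halts as soon as $K$ episodes have been played. If a matrix leaves the range of the grid or a menu becomes empty, the algorithm continues arbitrarily. Neither happens on the event analyzed below.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $1\le m\le\lceil\log_2\log_2K\rceil$. Algorithm 1 uses at most*
$$2\lceil H/L\rceil+m+1=m+O\big(1+H/\log_AK\big)$$
*batches, whose lengths do not depend on the data. With probability at least $1-\delta$,*
$$\mathsf{Reg}\lesssim dH^{7/2}\ell^{3/2}\Big(m\sqrt K+K^{1/2+2^{-m-2}}\Big)+\mathrm{poly}(d,H,\ell)\,K^{7/15}.$$
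*The algorithm uses $\mathrm{poly}(d,H,K,|\mathcal A|)$ feature evaluations and standard matrix operations.*

The proof is in Appendix B.1. For $m=\lceil\log_2\log_2K\rceil$, the leading term is $\widetilde O(dH^{7/2}\sqrt K)$.

**Comparison with prior work.** Even fully adaptive algorithms incur regret $\Omega(dH^{3/2}\sqrt K)$ (Zhou et al., 2021). So the leading term has the optimal dependence on $d$ and $K$, though not on $H$. Compared with the $O(dH\log K)$ updates of rare switching, the dimension enters our count only through a logarithm, and the costs of horizon and accuracy add.

**Remark.** The protocol of Wang et al. (2021) allows the initial state to change arbitrarily between episodes. Under such a protocol, polynomially many batches are needed already for bandits (Han et al., 2020). We follow Zhang et al. (2022) and Qiao and Wang (2023) in fixing the initial state.

### 3.2 Optimality

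The next theorem gives explicit forms of the known lower bounds (Gao et al., 2019; Zhang et al., 2022; Qiao and Wang, 2023). We prove it in Appendix B.2 so that both bounds refer to exactly the same model.

**Theorem 2.** *Let $d\ge3$. For every $M$-batch algorithm, the worst-case expected regret under Assumption 1 is*

*(a) at least $K/2$ if $M\lceil\log_{d-1}(2K)\rceil\le H$;*

*(b) at least $K^{1/2+2^{-M-1}}/(64M^2)$ in all cases.*

**Corollary 3.** *There is a universal $\gamma_0\ge1$ such that the following holds for every fixed $\gamma\ge\gamma_0$. Let $d\ge3$ and $K\ge d^2$, and suppose that $R=(dH\log K)^\gamma\sqrt K$ is less than $K/2$. The least number of batches with which worst-case expected regret at most $R$ is achievable is*
$$\Theta_\gamma\Big(\frac H{\log_dK}+\log\log_dK\Big).$$

### 3.3 Proof Sketch

**Warm-up analysis.** The weighted regression has $L_1$ error of order $\sqrt{\mathbb EV/n}+1/n$, up to polynomial factors. Small nonnegative values can therefore be planned for with small relative error.

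A design with parameter $N$ discards probability about $1/N$ at its layer. On the remaining trajectories, it covers the next state distribution of every policy within a factor $8d\ell$. This factor is the same at every checkpoint, and the discarded probabilities only add.

Spanner actions extend the coverage by $L$ layers at a cost $(2A)^L$, a small power of $K$. The first warm-up makes every surviving policy nearly optimal, which pays for the longer second warm-up.

**Refinement analysis.** After the warm-ups, every uncertainty function $g_\Lambda$ that can arise has value at most $N_2^{-1/2}$. Its value can thus be estimated to accuracy about $N_2^{-3/4}\le K^{-1/2}$. This is enough to design every later batch for all layers at once. No further layer-by-layer exploration is needed, and the usual bandit schedule finishes in $\log\log K$ batches.

## 4 Concluding Remarks

**Dependence on the horizon.** We have not optimized the power of $H$, the lower-order polynomial or the constant in $L$. It remains open whether the same batch count permits the minimax regret $\widetilde O(dH^{3/2}\sqrt K)$, which He et al. (2023) attain with rare switching.

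**Beyond linear MDPs.** The proof uses that $P_hV$ is linear for every bounded $V$. Linear Bellman completeness gives this only for particular value functions, so that setting needs a different argument.

**Conclusion.** In linear MDPs, the adaptivity needed for $\sqrt K$ regret is the sum of two costs: opening a combination lock and solving a two-armed bandit. One efficient algorithm with a fixed schedule attains this sum.

## A Detailed Related Work

**Few deployments.** Huang et al. (2022), Qiao and Wang (2023) and Zhang et al. (2025) explore linear MDPs layer by layer with about $H$ deployments. They bound sample complexity and do not obtain $\sqrt K$ regret. Zhang et al. (2025) avoid reachability assumptions by truncating poorly covered state-action pairs. Our sets $\mathcal K_h$ serve the same purpose.

**Offline design.** Ruan et al. (2021) obtain $O(\log\log K)$ batches for linear bandits with stochastic contexts. Zanette et al. (2021) run an uncertainty-seeking learner offline and deploy the mixture of its policies. The routine $\mathsf{Design}$ follows this pattern, with estimated dynamics and a different potential.

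**Weights and small values.** Weighting by inverse uncertainty is due to He et al. (2022) in robust bandits, and it is closely related to $\ell_1$ Lewis weights (Cohen and Peng, 2015). It also appears in private bandits (Chen et al., 2025; Zhou, 2026). Error bounds that shrink with the target value were obtained through the log loss by Foster and Krishnamurthy (2021) and Ayoub et al. (2024). We obtain such a bound from the weights and use it to compute designs.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Say that an event is *likely* if its conditional failure probability is at most $K^{O(1)}e^{-\ell/10}$. The proof uses $K^{O(1)}$ likely events. For large $c_0$, all of them hold together with probability at least $1-\delta$.

Only completed batches are used for estimation, so every sample size below is at most $K$. We state four lemmas where they are needed and prove them afterwards.

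**Definition 3 (Cover).** Sets $\mathcal K_j$ and policies $q_j\in\Pi(\mathcal B)$, for $j\le h$, form a *$\zeta$-cover of $\mathcal B$ of depth $h$* if
$$\mathbb E_\pi[\chi_{j-1}f(x_j)]\le C\big(\mathbb E_{q_j}f(x_j)+1/K\big),\qquad\mathbb P_\pi(\chi_h=0)\le\zeta.\tag{2}$$
This is required for all $\pi\in\Pi(\mathcal B)$, all $j\le h$, and all $f=1\wedge\|\phi\|$ with $\|\cdot\|$ a seminorm.

For a fixed target layer and a fixed $\tau$, write
$$u_\Lambda(\mathcal B)=\sup_{\pi\in\Pi(\mathcal B)}J_{g_\Lambda}(\pi).$$
Planning within $\mathcal B'$ is *$e$-accurate at $\Lambda$* if the policy $\pi=\mathsf{Optimize}(g_\Lambda)$ satisfies
$$J_{g_\Lambda}(\pi)\ge u_\Lambda(\mathcal B')-2e,\qquad|\mathsf{Evaluate}(g,\pi)-J_g(\pi)|\le e\quad\text{for every part $g$ of }S_\Lambda.$$

**Lemma 4 (Planning).** *Fix $\tau$, menus $\mathcal B'\subseteq\mathcal B$, a target layer $h$, and a $\zeta$-cover of $\mathcal B$ of depth at least $h-1$. For each $j<h$, draw a planning sample from $n\le K$ episodes of $q_j$. It is likely that, for all grid matrices $\Lambda\succ0$ and all $\kappa\in(0,1]$, planning within $\mathcal B'$ is $e$-accurate at $\Lambda$ with*
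$$e=\kappa\big(u_\Lambda(\mathcal B)+\zeta\big)+\frac{cC^2H^2d^4\ell^3}{\kappa n}.$$
*Here $c$ is a universal constant.*

**Lemma 5 (Design).** *Put $\eta=1/(32d^2\ell)$. Let $N\le K$ and $\tau\in[1/K,1]$, and let $\Lambda_0$ be a grid matrix with $\lambda I\preceq\Lambda_0\preceq K^2I$. Suppose that planning within $\mathcal B'$ is $\eta(u_\Lambda(\mathcal B')+1/N)$-accurate at every grid matrix $\Lambda\succeq\Lambda_0$. Then the output $(p,\Lambda)$ of $\mathsf{Design}(h,\mathcal B',\Lambda_0,N,\tau)$ satisfies*
$$u_\Lambda(\mathcal B')\le3d\ell/N,\tag{3}$$
$$\Lambda\preceq2\Lambda_0+2N\,\mathbb E_p\big[\omega_\tau(\|\phi(x_h)\|_{\Lambda^{-1}})\,\phi(x_h)\phi(x_h)^\top\big].\tag{4}$$

**Step 1: Each warm-up builds a cover.** Fix a warm-up with starting menu $\mathcal B$. Write $N=N_r$, $n=n_r$ and $\zeta=3Hd\ell/N$. We show by induction that every positive checkpoint $h$ satisfies
$$\mathbb P_\pi(\chi_{h-1}=1,\ \chi_h=0)\le3d\ell/N,\tag{5}$$
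$$\mathbb E_\pi[\chi_hV(s_{h+1})]\le8d\ell\big(\mathbb E_{p_h}V(s_{h+1})+1/K\big)\tag{6}$$
for all $\pi\in\Pi(\mathcal B)$ and all $V:\mathcal S\to[0,1]$. At $h=0$, inequality (6) holds because $s_1$ is fixed.

*From checkpoints to a cover.* For $f$ as in Definition 3, the spanner property and the triangle inequality give
$$f(s,a)\le2A\,\mathbb E_{b\sim\nu}f(s,b)\quad\text{for every action $a$ in the menu.}\tag{7}$$
This also applies to $f=P_iV$ for any $V$ with values in $[0,1]$, because then $P_iV=1\wedge|\langle\phi,w\rangle|$.

Let $h$ be the last checkpoint below $j$, and set $U_i(s)=\mathbb E_\nu[f(x_j)\mid s_i=s]$. By (7), along any trajectory within the menu,
$$f(x_j)\le2A\,U_j(s_j),\qquad P_iU_{i+1}(x_i)\le2A\,U_i(s_i)\quad(h<i<j).$$
Since $\chi_{j-1}=\chi_h$ and $j-h\le L$, inequality (6) yields
$$\mathbb E_\pi[\chi_{j-1}f(x_j)]\le(2A)^L\,\mathbb E_\pi[\chi_hU_{h+1}(s_{h+1})]\le C\big(\mathbb E_{q_j}f(x_j)+1/K\big).$$
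Summing (5) over checkpoints gives the second half of (2). Thus the checkpoints before a new checkpoint $h$ supply a $\zeta$-cover of depth $h-1$. All checkpoints together supply one of depth $H$.

*The next checkpoint.* Apply Lemma 4 with $\mathcal B'=\mathcal B$ and $\kappa=\eta/(6Hd\ell)$. Then $\kappa\zeta=\eta/(2N)$. For large $c_1$, the choice of $n$ makes the last term of $e$ at most $\eta/(2N)$. Hence Lemma 5 applies, with $\tau=1/N$.

Outside $\mathcal K_h$ we have $g_\Lambda=1$, so (3) gives (5).

To prove (6), write $P_hV=\langle\phi,w\rangle\ge0$ and $z=\|\phi(x_h)\|_{\Lambda^{-1}}$. On $\mathcal K_h$ we have $\langle\phi,w\rangle\le\|w\|_\Lambda(1\wedge z)$. By (1) and (3),
$$\mathbb E_\pi[\chi_hV(s_{h+1})]\le\|w\|_\Lambda\cdot4d\ell/N.$$
It remains to bound $\|w\|_\Lambda$. Since $\Lambda\succeq\lambda I$ and $\sqrt{\lambda d}\le1/K$, we have $\lambda\|w\|_2^2\le\|w\|_\Lambda/K$. By (1), we also have $\omega_\tau(z)\langle\phi,w\rangle^2\le\|w\|_\Lambda\langle\phi,w\rangle$. Evaluating (4) at $w$ therefore gives
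$$\|w\|_\Lambda\le2/K+2N\,\mathbb E_{p_h}V(s_{h+1}).$$
This proves (6) and completes the induction.

**Step 2: The menu after a warm-up.**

**Lemma 6 (Elimination).** *Suppose that every $\mathcal B_h(s)$ contains an optimal action, and that the evaluation episodes are independent given the past. It is likely that the new menu $\mathcal B'$ also contains an optimal action everywhere, and that*
$$\sup_{\pi\in\Pi(\mathcal B')}\big(J^\star-J(\pi)\big)\le8H\beta\sum_{j=1}^H\sup_{\pi\in\Pi(\mathcal B)}\mathbb E_\pi\big[1\wedge\|\phi(x_j)\|_{G_j^{-1}}\big].$$

Let $\bar G_j$ be the expectation of $G_j$ given the past. The matrices $\bar G_j^{-1/2}\phi\phi^\top\bar G_j^{-1/2}$ in the sample are independent and have norm at most $1/\ell$. Their means sum to at most $I$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-2de^{-\ell/10}$,
$$\tfrac12\bar G_j\preceq G_j\preceq\tfrac32\bar G_j.\tag{8}$$

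In the last batch of a warm-up, (8) implies $\mathbb E_{q_j}\|\phi(x_j)\|_{G_j^{-1}}\le\sqrt{2d/n}$. By (2), every $\pi\in\Pi(\mathcal B)$ satisfies
$$\mathbb E_\pi\big[\chi_{j-1}(1\wedge\|\phi(x_j)\|_{G_j^{-1}})\big]\le3C\sqrt{d/n}\le N^{-1/2}.\tag{9}$$
Removing $\chi_{j-1}$ adds at most $\zeta$. Let $\mathcal B^r$ be the menu after warm-up $r$. Lemma 6 gives
$$J^\star-J(\pi)\le32H^3d\ell\beta\,N_r^{-1/2}\qquad\text{for all }\pi\in\Pi(\mathcal B^r).\tag{10}$$

**Step 3: The menu after a refinement.** The frozen sets and policies form a $\zeta$-cover of $\mathcal B^1$ of depth $H$, with $\zeta=3Hd\ell/N_2$. Let $\mathcal B'\subseteq\mathcal B^1$ be the menu at the start of refinement $i$.

The latest planning samples played no role in constructing $\mathcal B'$ or the cover. We may therefore condition on all other data collected so far and apply Lemma 4.

Fix a target layer $j$. For $\Lambda\succeq\Lambda_j^0$, inequalities (1) and (9) give $u_\Lambda(\mathcal B^1)\le N_2^{-1/2}$. With $\kappa=N_2^{-1/4}$ and $c_1\ge c$, the planning error is at most
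$$\kappa\cdot4Hd\ell N_2^{-1/2}+\frac1{\kappa N_2}\le5Hd\ell N_2^{-3/4}\le\frac{\eta}{2\sqrt{dK}}\le\frac\eta{dt_i}.$$
Here we used $dt_i\le2\sqrt{dK}$, which is also at most $K$. So Lemma 5 applies with $N=dt_i$ and $\tau=1/t_i$. By (1) and (3),
$$\mathbb E_\pi\big[\chi_{j-1}(1\wedge\|\phi(x_j)\|_{\tilde\Lambda_j^{-1}})\big]\le4\ell/t_i\qquad\text{for all }\pi\in\Pi(\mathcal B').$$

Next we compare $\tilde\Lambda_j$ with the new Gram matrix. All features in this paragraph are taken at layer $j$. By (8) for the second warm-up,
$$\Lambda_j^0\preceq2\big(\ell I+n_2\,\mathbb E_{q_j}\phi\phi^\top\big).$$
Using (4), the bound $\omega_\tau\le t_i$, and (8) for the new evaluation sample, we get
$$\tilde\Lambda_j\preceq4\big(\ell I+n_2\,\mathbb E_{q_j}\phi\phi^\top+dt_i^2\,\mathbb E_{\tilde p_j}\phi\phi^\top\big)=4\bar G_j\preceq8G_j.$$
Thus $\mathbb E_\pi[1\wedge\|\phi\|_{G_j^{-1}}]\le12\ell/t_i+\zeta$ for all $\pi\in\Pi(\mathcal B')$.

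By Lemma 6, every policy that survives refinement $i$ satisfies
$$J^\star-J(\pi)\le8H^2\beta\Big(\frac{12\ell}{t_i}+\zeta\Big)\lesssim\frac{dH^{7/2}\ell^{3/2}}{\sqrt{T_i}}+\mathrm{poly}(d,H,\ell)K^{-2/3}.\tag{11}$$

**Step 4: Summing the regret.** Write $\mathsf P$ for a polynomial in $d,H,\ell$ that may change from line to line. Since $(2A)^L\le\max\{2d,K^{1/90}\}$,
$$n_1\le\mathsf PK^{1/45+4/9}=\mathsf PK^{7/15},\qquad n_2\le\mathsf PK^{1/45+2/3}.$$
The episodes fall into five groups.

- The first warm-up has at most $2H^2n_1$ episodes. It costs at most $\mathsf PK^{7/15}$.
- The second warm-up and all later runs of the $q_j$ have at most $2H(H+m)n_2$ episodes. By (10), each costs at most $\mathsf PK^{-2/9}$. The total is at most $\mathsf PK^{7/15}$.
- Refinement $i$ runs the policies $\tilde p_j$ for $Hdt_i^2\le2T_i+2dH$ episodes. For $i=1$, inequality (10) bounds their cost by $\mathsf PK^{3/4-1/3}\le\mathsf PK^{7/15}$.
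- For each $i\ge2$, use (11) and $T_i/\sqrt{T_{i-1}}=\sqrt K$. The cost of the $\tilde p_j$ is $O(dH^{7/2}\ell^{3/2}\sqrt K)+\mathsf PK^{1/3}$.
- By (11), the final batch costs $O(dH^{7/2}\ell^{3/2}K^{1/2+2^{-m-2}})+\mathsf PK^{1/3}$.

Adding these gives the regret bound. Halting early only removes terms.

Each warm-up has $\lceil H/L\rceil-1$ positive checkpoints and one closing batch, which gives the batch count. All batch lengths are functions of the parameters alone.

Finally, menus, policies and value functions are stored through polynomially many vectors and matrices. They are evaluated only at observed states, by enumerating actions. Each call to $\mathsf{Design}$ makes $O(d^2K)$ planning calls. The running time is therefore polynomial. ∎

We now prove the lemmas, using the standard potential inequality. Suppose that $X_0\succ0$ and $X_{t+1}\succeq X_t+D_t$, where $D_t\succeq0$ and $\operatorname{tr}(X_t^{-1}D_t)\le1$. Then
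$$\sum_{t<T}\operatorname{tr}(X_t^{-1}D_t)\le2\log\frac{\det X_T}{\det X_0}.\tag{12}$$
This follows from $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$, and from $y\le2\log(1+y)$ on $[0,1]$.

**Lemma 7 (Regression).** *Let $\mathcal V$ be a fixed finite class of $[0,1]$-valued functions with $\log|\mathcal V|\lesssim d^2\ell$. Draw a planning sample for layer $j$ from $n\le K$ episodes of a policy $q$. It is likely that, for all $V\in\mathcal V$ and all $\kappa\in(0,1]$,*
$$\mathbb E_q\big[1\wedge|\langle\phi(x_j),\hat w_j(V)\rangle-P_jV(x_j)|\big]\le\kappa\,\mathbb E_qV(s_{j+1})+O\Big(\frac{d^4\ell^3}{\kappa n}\Big).$$

**Proof of Lemma 7.** Put $F=F_n$, $z_i=\|\phi^i\|_{F_{i-1}^{-1}}$ and $Y_i=1\wedge z_i$. Since $F\preceq2K^2I$, inequalities (12) and (1) give $\sum_iY_i\lesssim d\ell$.

Any random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. The resulting supermartingale shows that, with probability at least $1-e^{-\ell}$,
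$$\sum_i\mathbb E[Y_i\mid x^1,\dots,x^{i-1}]\le2\sum_iY_i+2\ell.$$
Since $F\succeq F_{i-1}$, a fresh episode of $q$ satisfies
$$\mathbb E_q\big[1\wedge\|\phi(x_j)\|_{F^{-1}}\big]\lesssim d\ell/n.\tag{13}$$

Fix $V$, and write $P_jV=\langle\phi,w\rangle$ and $v=\mathbb E_qV(s_{j+1})$. Let
$$\xi_i=V(s^i)-P_jV(x^i),\qquad y_i=\omega^iF^{-1/2}\phi^i.$$
The unrounded estimate $\tilde w$ satisfies
$$\|\tilde w-w\|_F\le\sqrt{\lambda d}+\Big\|\sum_i\xi_iy_i\Big\|_2,$$
where $\|\cdot\|_F$ is the norm induced by the matrix $F$. By (1), $\|y_i\|_2\le\omega^iz_i\le1$.

Condition on $x^1,\dots,x^n$. The vectors $y_i$ are then fixed. The $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and total variance at most $\sigma^2=\sum_iP_jV(x^i)$.

Set $\iota=\ell+\log|\mathcal V|$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives $\|\sum_i\xi_iy_i\|_2\lesssim\sigma\sqrt\iota+\iota$, except with probability $2e^{-\iota}$. A Chernoff bound gives $\sigma^2\le2nv+\iota$, except with probability $e^{-\iota}$. By a union bound, it is likely that
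$$\|\tilde w-w\|_F\lesssim\sqrt{nv\iota}+\iota\qquad\text{for all }V\in\mathcal V.$$

Now use
$$1\wedge|\langle\phi,\tilde w-w\rangle|\le\max\{1,\|\tilde w-w\|_F\}\,(1\wedge\|\phi\|_{F^{-1}}).$$
Together with (13), this bounds the expected error by $O\big(d\ell(\sqrt{v\iota/n}+\iota/n)\big)$. Rounding adds at most $1/K$. The claim follows from the AM–GM inequality and $\iota\lesssim d^2\ell$. ∎

**Proof of Lemma 4.** Every regression target at layer $j$ has the form
$$s\mapsto Q\Big(s,\ \arg\max_{a\in\mathcal B'_j(s)}Q'(s,a)\Big).$$
Each of $Q,Q'$ is one of three kinds: $\mathbf 1_{\mathcal K_j}\mathrm{clip}\langle\phi,w\rangle$ for a grid vector $w$, $g_\Lambda$ for a grid matrix $\Lambda$, or a part of $S_\Lambda$. The targets therefore lie in a fixed class of log-cardinality $O(d^2\log K)$. Apply Lemma 7 to this class at every layer.

Fix $\Lambda$ and let $\pi=\mathsf{Optimize}(g_\Lambda)$. Consider the recursion for $\pi$ with terminal function $g$, where $g$ is $g_\Lambda$ or a part of $S_\Lambda$. Define
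$$\varepsilon_j=Q_j-\mathbf 1_{\mathcal K_j}P_jV_{j+1},\qquad\mathcal E=\sum_{j<h}\sup_{\pi'\in\Pi(\mathcal B)}\mathbb E_{\pi'}\big[\chi_{j-1}|\varepsilon_j(x_j)|\big].$$
If $\pi'$ follows $\pi$ from layer $i$ onwards, telescoping gives
$$\mathbb E_{\pi'}[\chi_{i-1}V_i(s_i)]=J_g(\pi')+\sum_{j=i}^{h-1}\mathbb E_{\pi'}[\chi_{j-1}\varepsilon_j(x_j)].\tag{14}$$

Let $\pi'$ follow $q_j$ through layer $j$ and $\pi$ afterwards. This policy lies in $\Pi(\mathcal B)$. Use (14) with $i=j+1$, the bound $g\le g_\Lambda$, and the second half of (2). We obtain
$$\mathbb E_{q_j}V_{j+1}(s_{j+1})\le u_\Lambda(\mathcal B)+\mathcal E+\zeta.$$

Writing $P_jV_{j+1}=\langle\phi,w\rangle$, we have $|\varepsilon_j|\le1\wedge|\langle\phi,\hat w_j(V_{j+1})-w\rangle|$. The right side is a function to which (2) applies. Lemma 7, with $\kappa/(2CH)$ in place of $\kappa$, now gives
$$\mathcal E\le\frac\kappa2\big(u_\Lambda(\mathcal B)+\mathcal E+\zeta\big)+O\Big(\frac{C^2H^2d^4\ell^3}{\kappa n}\Big).$$
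The term $CH/K$ from (2) is absorbed because $n\le K$. Since $\kappa\le1$, rearranging gives $\mathcal E\le e$.

The evaluation claim is (14) with $i=1$. For the optimization claim, take $g=g_\Lambda$. Along any $\pi'\in\Pi(\mathcal B')$ we have $V_j(s_j)\ge Q_j(x_j)$. The same telescoping then yields
$$J_g(\pi')-e\le V_1(s_1)\le J_g(\pi)+e.\qquad∎$$

**Proof of Lemma 5.** Write
$$u_t=u_{\Lambda_t}(\mathcal B'),\qquad e_t=\eta(u_t+1/N),\qquad S_t=\mathbb E_{\pi^t}[\chi_{h-1}S_{\Lambda_t}(x_h)].$$
Each entry of $S_t$ is estimated within $2e_t$, and $S_t$ belongs to the convex set onto which we project. Hence $\hat S_t-S_t$ has Frobenius norm at most $2de_t$.

Since $\operatorname{tr}S_t\ge u_t-2e_t$, we get $\operatorname{tr}\hat S_t\ge u_t-4d^{3/2}e_t$. As $4d^{3/2}\eta\le1/2$,
$$u_t\le2\operatorname{tr}\hat S_t+1/N.\tag{15}$$

We show by induction that $\Lambda_T\preceq4K^2I$ for all $T\le N$. In particular, all iterates stay in the range of the grid. Suppose this holds before step $T$.

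Then $\Lambda_T\preceq3\Lambda_{T-1}\preceq12K^2I$. By (12),
$$\sum_{t<T}\operatorname{tr}\hat S_t\le2d\log(12K^5)\le d\ell.$$
With (15), this gives
$$\sum_{t<T}u_t\le3d\ell,\qquad\sum_{t<T}e_t\le4\eta d\ell.\tag{16}$$

Since $\Lambda_t\succeq K^{-3}I$, the update and its rounding satisfy
$$\Lambda_{t+1}-\Lambda_t\preceq\Lambda_t^{1/2}S_t\Lambda_t^{1/2}+(2de_t+2K^{-4})\Lambda_t.$$
By (16), the scalar coefficients sum to at most $8\eta d^2\ell+2K^{-3}\le1/2$. Summing over $t<T$ and using $\Lambda_t\preceq\Lambda_T$ gives
$$\Lambda_T\preceq2\Lambda_0+2\sum_{t<T}\mathbb E_{\pi^t}\big[\omega_\tau(\|\phi(x_h)\|_{\Lambda_t^{-1}})\,\phi(x_h)\phi(x_h)^\top\big].\tag{17}$$
Because $T\le K$ and $\omega_\tau\le K$, the right side is at most $4K^2I$. This closes the induction.

The matrices $\Lambda_t$ increase, so $\omega_\tau(\|\phi\|_{\Lambda_t^{-1}})\le\omega_\tau(\|\phi\|_{\Lambda_N^{-1}})$. Thus (17) at $T=N$ gives (4). Likewise $u_N\le u_t$ for every $t$, so (16) gives (3). ∎

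**Proof of Lemma 6.** The functions $V_{h+1}^\pm$ are independent of the layer-$h$ sample. Each $r_h+P_hV_{h+1}^\pm$ is linear, with a coefficient vector of norm at most $2H\sqrt d$, and the regression noise $\xi$ is bounded by $2H$.

The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability at least $1-e^{-\ell}$,
$$\Big\|\sum\phi\,\xi\Big\|_{G_h^{-1}}^2\le4H^2\big(\log\det(G_h/\ell)+2\ell\big)\lesssim H^2d\ell.$$
The ridge bias is at most $2H\sqrt{d\ell}$ in the $G_h$-norm. For large $c_2$, it is therefore likely that
$$\big|\langle\phi,w_h^\pm\rangle-r_h-P_hV_{h+1}^\pm\big|\le b_h\quad\text{everywhere.}$$

Because the menu contains an optimal action, backward induction gives $Q_h^-\le Q_h^\star\le Q_h^+$ and $V_h^-\le V_h^\star\le V_h^+$. So every optimal action in the menu survives. We also obtain
$$Q_h^+-Q_h^-\le(H\wedge4b_h)+P_h\big(V_{h+1}^+-V_{h+1}^-\big).$$

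Let $W_h$ be the optimal value function within $\mathcal B$ for the rewards $H\wedge4b_j$. A second backward induction shows that
$$V_h^+(s)-V_h^-(s)\le\max_{a\in\mathcal B_h(s)}(Q_h^+-Q_h^-)(s,a)\le W_h(s).$$
For a surviving action $a$, we have $V_h^-(s)\le Q_h^+(s,a)$, and hence
$$V_h^\star(s)-Q_h^\star(s,a)\le(V_h^+-V_h^-)(s)+(Q_h^+-Q_h^-)(s,a)\le2W_h(s).$$
Consequently, every $\pi\in\Pi(\mathcal B')$ satisfies
$$J^\star-J(\pi)=\sum_h\mathbb E_\pi\big[V_h^\star(s_h)-Q_h^\star(x_h)\big]\le2\sum_h\mathbb E_\pi W_h(s_h).$$
Following $\pi$ until it reaches $s_h$, and then the policy attaining $W_h$, stays within $\Pi(\mathcal B)$. Since $\beta\ge H$,
$$\mathbb E_\pi W_h(s_h)\le4\beta\sum_j\sup_{\pi'\in\Pi(\mathcal B)}\mathbb E_{\pi'}\big[1\wedge\|\phi(x_j)\|_{G_j^{-1}}\big].$$
Summing over $h$ proves the lemma. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2(a).** Take $d-1$ actions and two states: a good initial state and an absorbing sink. Action $a$ has feature $e_a$ in the good state and $e_d$ in the sink.

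Each layer has one correct action, drawn independently and uniformly. It keeps the learner in the good state, and every other action leads to the sink. The only reward is $1$, for playing the correct action in the good state at layer $H$. Assumption 1 holds and $J^\star=1$.

Let $L_0=\lceil\log_{d-1}(2K)\rceil$. Consider a modified interaction in which every episode of batch $i$ is sent to the sink, without reward, after its action at layer $iL_0$. In this interaction, the length and policies of batch $i$ are independent of the correct actions at layers $(i-1)L_0+1,\dots,iL_0$.

An episode of batch $i$ therefore plays correctly through layer $iL_0$ with probability at most $(d-1)^{-L_0}\le1/(2K)$. With probability at least $1/2$, none of the $K$ episodes does so. On that event the real and modified interactions coincide, and no reward is earned. The expected regret, averaged over instances, is at least $K/2$. ∎

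**Proof of Theorem 2(b).** Place a two-armed Bernoulli bandit at layer one, with no later rewards. Let $0=k_0\le k_1\le\dots\le k_M=K$ be the batch endpoints, and set
$$y_i=K^{(1-2^{-i})/(1-2^{-M})}.$$
Then $y_0=1$, $y_M=K$, and $y_i/\sqrt{y_{i-1}}\ge K^{1/2+2^{-M-1}}$.

Suppose first that both means are $1/2$. The events $E_i=\{k_{i-1}<y_{i-1},\ k_i\ge y_i\}$ cover the sample space, so some $E_i$ has probability at least $1/M$. For one of the arms, say $a$, the event
$$E=E_i\cap\{\text{$a$ is pulled at least $y_i/2$ times in the first $i$ batches}\}$$
has probability at least $1/(2M)$. This event is determined by the learner's randomness and the first $\lfloor y_{i-1}\rfloor$ rewards.

Now lower the mean of $a$ by $\Delta=1/(8M\sqrt{y_{i-1}})$. The KL divergence of the new law of these data from the old one is at most $4\Delta^2y_{i-1}$. By Pinsker's inequality, the probability of $E$ changes by at most $1/(4M)$. The expected regret on the new instance is therefore at least
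$$\frac1{4M}\cdot\frac{\Delta y_i}2=\frac{y_i}{64M^2\sqrt{y_{i-1}}}.\qquad∎$$

**Proof of Corollary 3.** Put $x=\log_dK\ge2$.

For the upper bound, apply Theorem 1 with $\delta=1/K$ and $m=\lceil\log_2x\rceil$. Then $K^{2^{-m-2}}\le d^{1/4}$, so the expected regret is at most $R$ once $\gamma_0$ is large. Since $A\le d$, the number of batches is $O(H/x+\log x)$.

For the lower bound, suppose that $M$ batches achieve regret $R<K/2$. Theorem 2(a) gives $M\gtrsim H/x$. It remains to show that $M=\Omega_\gamma(\log x)$. This is immediate if $H\ge x^2$ or $M\ge x$.

Otherwise, taking logarithms in Theorem 2(b) gives
$$2^{-M-1}x\log d\le\log(64M^2)+\gamma\log(dH\log K)=O_\gamma(\log d+\log x).$$
Hence $2^M=\Omega_\gamma\big(x/(1+\log x)\big)$. Together with $M\ge1$, this yields $M=\Omega_\gamma(\log x)$. ∎
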